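\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\bf Generalized Bayesian Additive Regression Trees Adapt to Monotonicity under Every Covariate Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian Additive Regression Trees (BART) impose no shape constraint on the regression function. We ask how much they lose when that function is monotone. The best possible rate for this problem depends strongly on the covariate distribution, and existing guarantees for trees require well-spread covariates. We show that in every fixed dimension, and for every covariate distribution or fixed design, the generalized BART posterior concentrates at the minimax rate of that particular distribution, up to a power of $\log n$. This holds for the original BART prior, any fixed number of trees, and any one-parameter exponential family with a smooth link. The posterior adapts to the relevant variables and to the directions of monotonicity. It is optimal in the same sense over the larger classes of functions with bounded $p$-variation along increasing sequences. The main tool is a splitting rule under which every increasing sequence crosses few leaves. In particular, every monotone binary labelling of $n$ points in $\R^q$ is computed by a decision tree with $O(w\log^q n)$ leaves, where $w$ is the size of the largest antichain.
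\end{abstract}

\section{Introduction}

Bayesian regression trees \citep{cgm98,dms98} and their additive ensembles, known as BART \citep{cgm10}, are popular because they can be fitted with little knowledge of the regression surface. Posterior concentration theory explains part of this success. Near-minimax rates are known for sparse H\"older functions \citep{rp20,rs19,ly18} and for piecewise anisotropic functions \citep{jr23}. Non-Gaussian responses are treated by \citet{saha23}, \citet{linero25} and \citet{jp26}.

\citet{saha23} introduced a generalized BART (G-BART) model for exponential families and proposed that it adapts to \emph{shape} as well as to smoothness. For coordinatewise monotone functions of $q$ covariates, and under a regularity condition on the design, that paper states the rate $n^{-1/(2+q)}\sqrt{\log n}$ in the average Hellinger distance. The underlying question is whether an unconstrained forest can do as well as a method designed for monotone functions.

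No single exponent can answer this question. In root mean square loss, the minimax rate for uniform covariates is $n^{-1/(2q)}$ when $q\ge2$, up to logarithms \citep{hwcs19,dz20}. This is slower than $n^{-1/(2+q)}$ when $q\ge3$. The rate is $n^{-1/3}$ if the covariates lie on the diagonal of the square. If they lie on the antidiagonal, monotonicity says nothing at all. The proper benchmark is therefore the minimax risk for the covariate distribution at hand. For trees, optimality under bounded variation has been proved on lattices \citep{cg21}; see also \citet{xgt26} for Besov classes. We know of no optimality result for a tree method on monotone functions under a general design.

In this paper we prove that, for every fixed $q$ and \emph{every} covariate distribution $\mu$,
\begin{equation}\label{eq:headline}
\sup_{f_0\text{ monotone}}\big(\text{posterior risk of G-BART}\big)\;\le\;C(\log n)^{3q+6}\,\big(\text{minimax risk under }\mu\big).
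\end{equation}
Here the functions are uniformly bounded, the loss is the mean squared Hellinger distance, and $C$ does not depend on $\mu$. The minimax estimator may use both $\mu$ and monotonicity. The prior is given only the observed covariates.

Our first contribution is the approximation theorem behind \eqref{eq:headline}. If the design has no antichain of more than $w$ points, a level set of a monotone function is specified on the design by $w$ orthants. But decomposing a union of $w$ orthants can require order $w^{\lfloor q/2\rfloor}$ boxes \citep{krsv08}, so one might expect trees to lose a polynomial factor when $q\ge4$. We show that on the design itself $O(w\log^q n)$ leaves suffice. The tree chooses each split from the values of the function at $q+1$ corners of the cell.

Secondly, the result extends beyond shape constraints. The same posterior satisfies \eqref{eq:headline} on classes of bounded $p$-variation along chains, for all $p\ge1$. These classes contain step, monotone and H\"older functions, the three types considered by \citet{saha23}.

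Finally, we need no growth condition on the link and no tail condition on the step heights, and we allow the original splitting probabilities of \citet{cgm98}. For random designs the loss is measured out of sample.

Several ingredients have precedents. Antichains give the minimax lower bounds of \citet{hwcs19}, and chain decompositions are used in isotonic regression by, among others, \citet{gkkm22}. Splitting on the most influential variable is studied on the Boolean cube by \citet{blt20}. Our stopping rule is in the style of \citet{bs67}. We use the testing approach of \citet{gv07}, and the passage from global to local entropy of \citet{yb99}. The new step is the crossing bound in Lemma \ref{lem:cross}, which drives both the upper and the lower bound.

Section \ref{sec:prior} specifies the model, and Section \ref{sec:conc} reduces posterior concentration to approximation by one tree. Section \ref{sec:main} contains the main results, Section \ref{sec:impl} their implications, and Section \ref{sec:disc} a discussion. Proofs are in the supplementary material that follows the references.

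\subsection{Notations}

We write $x\le y$ if $x_j\le y_j$ for all $j$, and call $f$ \emph{monotone} if $x\le y$ implies $f(x)\le f(y)$. A \emph{chain} is a set of pairwise comparable points, and an \emph{antichain} is a set of pairwise incomparable points. The \emph{width} of a finite set is the size of its largest antichain. A set of width $w$ is a union of $w$ chains \citep{dilworth50}. A finite set with no chain of more than $k$ points is a union of $k$ antichains \citep{mirsky71}.

Throughout, $n\ge2$, the bound $B\ge1$ is fixed, and
\[
L=\lceil\log_2(4n)\rceil,\qquad \lambda=\log(2nq).
\]
The $L_2(\mu)$ norm is $\norm{\cdot}_\mu$. We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $\mathrm{KL}$ for the Kullback--Leibler divergence. Constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $B$, the response family, the link and the prior. Unless stated otherwise they do not depend on $n$, $q$, $\mu$, $f_0$ or the index $\nu$ introduced below.

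\section{The Generalized BART Prior}\label{sec:prior}

The data are $\mD_n=(X_i,Y_i)_{i=1}^n$, with $X_i\in[0,1]^q$. We treat two cases together:
\begin{itemize}
\item \emph{random design:} the $X_i$ are independent with an arbitrary distribution $\mu$;
\item \emph{fixed design:} the $X_i$ are arbitrary points and $\mu$ is their empirical distribution.
\end{itemize}
Given the covariates, the $Y_i$ are independent with distributions $P_{f_0(X_i)}$, where $P_z$ has density
\begin{equation}
p_z(y)=h(y)\exp\{\eta(z)U(y)-\Lambda(\eta(z))\},\qquad z\in\R.
\end{equation}

\paragraph{Assumption 1:} The real statistic $U(Y)$ is not almost surely constant. The function $\eta$ maps $\R$ into the interior of the natural parameter space and has a continuous, nowhere vanishing derivative.

\medskip
This covers Bernoulli responses with the logit or probit link and Poisson responses with the log or softplus link. With known dispersion it also covers Gaussian responses, and Gamma and inverse Gaussian responses with the log link.

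The unknown function is modelled as a sum of a fixed number $T\ge1$ of trees,
\[
f(x)=\sum_{t=1}^T\sum_{k=1}^{K_t}\beta_{tk}\,\I(x\in\Omega_{tk}).
\]
Each partition $\{\Omega_{tk}\}_k$ arises from recursive axis-parallel splits. The trees are independent under the prior $\Pi$.

\subsection{Prior on partitions}

A split $\{x_j\le a\}$ of a node is \emph{valid} if $a$ is the $j$th coordinate of an observation in the node and both children contain observations. A tree is valid if all its splits are. We require two properties of the prior on one tree, uniformly in the design.
\begin{itemize}
\item[(P1)] Each valid tree with $K$ leaves and depth at most $D$ has probability at least $e^{-CK(D+\lambda)}$.
\item[(P2)] The probability of more than $K$ leaves is at most $Ce^{-cK}$.
\end{itemize}

The usual priors have both properties. In the prior of \citet{cgm98,cgm10}, a node at depth $d$ that admits a valid split is split with probability $\alpha(1+d)^{-\kappa}$, where $0<\alpha<1$ and $\kappa>0$. The variable and then the threshold are drawn uniformly from the valid choices. Each valid rule is thus chosen with probability at least $1/(nq)$, which gives (P1). Beyond a fixed depth the splitting probability is at most $1/4$. The tree is then dominated by a bounded number of subcritical binary Galton--Watson trees, whose sizes have exponential tails, and this gives (P2).

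The same argument applies to geometric splitting probabilities $\alpha^{d+1}$, as in \citet{rs19}. For the prior of \citet{dms98}, in the version of \citet{rp20}, $K$ is truncated Poisson and the tree is uniform given $K$. Both properties follow because $K\le n$ and there are at most $(nq+1)^{2K}$ valid trees with $K$ leaves.

\subsection{Prior on step heights}

\paragraph{Assumption 2:} The $\beta_{tk}$ are independent, with a common density that is bounded away from zero on every compact interval.

\medskip
Gaussian, Laplace and Cauchy heights all qualify. Assumptions 1 and 2, (P1) and (P2) are in force from now on.

\section{Posterior Concentration}\label{sec:conc}

We use the mean squared Hellinger distance
\[
H_\mu^2(f,f_0)=\int H^2\big(P_{f(x)},P_{f_0(x)}\big)\,d\mu(x).
\]
When $|f_0|\le B$, it is equivalent to $\int 1\wedge(f-f_0)^2\,d\mu$ by Lemma \ref{lem:lik}. The \emph{posterior risk} at $f_0$ and the \emph{minimax risk} of a class $\mC$ are
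\[
r_n(f_0,\mu)=\E_{f_0}\int H_\mu^2(f,f_0)\,d\Pi(f\mid\mD_n),\qquad
R_n(\mC,\mu)=\inf_{\hat f}\sup_{f_0\in\mC}\E_{f_0}H_\mu^2(\hat f,f_0).
\]
The infimum is over all estimators, which may depend on $\mC$ and $\mu$. By Markov's inequality, a bound $r_n(f_0,\mu)\lesssim\varepsilon_n^2$ implies that for every $M_n\to\infty$,
\begin{equation}\label{eq:conc}
\Pi\big(f:H_\mu(f,f_0)>M_n\varepsilon_n\mid\mD_n\big)\to0\quad\text{in probability}.
\end{equation}

\begin{theorem}\label{thm:oracle}
Let $f_0$ be measurable with $|f_0|\le B$. Let $g$ be a step function on a tree partition with $K$ leaves and depth at most $D$, with $|g|\le B$. Then
\[
r_n(f_0,\mu)\lesssim\lambda\left\{\norm{g-f_0}_\mu^2+\frac{K(D+\lambda)}{n}\right\}.
\]
\end{theorem}

The proof is in Section \ref{sec:pforacle}. The tree of $g$ need not be valid, and its splits may have the form $\{x_j\le a\}$ or $\{x_j<a\}$. Conditions on the growth of the link are avoided by using monotone likelihood ratios: a test against a truncated alternative also works against the alternative itself.

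\section{Main Results}\label{sec:main}

Let $\mM$ be the class of monotone Borel functions $f:[0,1]^q\to[-B,B]$. For $0<\nu\le1$, let $\mV_\nu$ be the class of Borel functions $f:[0,1]^q\to[-B,B]$ such that
\begin{equation}\label{eq:var}
\Big(\sum_{i=1}^r|f(x^{i})-f(x^{i-1})|^{1/\nu}\Big)^{\nu}\le2B
\quad\text{whenever }x^0\le x^1\le\dots\le x^r.
\end{equation}
This is a bound on the $p$-variation along chains, with $p=1/\nu$. For $\nu=1$ it is the variation of Arzel\`a; see \citet{ca33}. Both classes are convex, and $\mM\subset\mV_1$. For large enough $B$, the class $\mV_\nu$ contains any given $\nu$-H\"older function, because a chain has $\ell_1$-length at most $q$. The same is true of any given step function, because a chain cannot return to a box that it has left.

For a finite set $S$, let $d_k(S)$ be the size of its largest subset with no chain of more than $k$ points. These are the numbers studied by \citet{gk76}, and $d_1$ is the width. With $Z_1,Z_2,\dots$ drawn independently from $\mu$, define the \emph{effective width}
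\begin{equation}\label{eq:W}
W_{n,\nu}(\mu)=\max_{k\in\mathbb N:\ 1\le k^{2\nu}\le n}\ \E\,d_k\big(\{Z_1,\dots,Z_{m_k}\}\big),
\qquad m_k=\lfloor n/k^{2\nu}\rfloor.
\end{equation}
Repeated points count once, and $1\le W_{n,\nu}(\mu)\le n$. To interpret \eqref{eq:W}, note that a feature of height $k^{-\nu}$ needs about $k^{2\nu}$ observations to be detected, while \eqref{eq:var} allows about $k$ such features along a chain.

\subsection{Results on Approximation by Trees}

\begin{theorem}\label{thm:approx}
\leavevmode
\begin{itemize}
\item[(i)] Let $S\subset[0,1]^q$ have $n$ points and width $w$. Every monotone map $S\to\{0,1\}$ is computed exactly by a tree with at most $2q^2L^qw$ leaves. Some such map requires at least $cw/\lambda$ leaves.
\item[(ii)] For every distribution $\mu$ and every $f\in\mV_\nu$, there is a step function $g$ with $|g|\le B$, on a tree with depth at most $qL$ and $K$ leaves, such that
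\[
K\le\frac{13\,q^3L^{q+2}}{\nu}\,W_{n,\nu}(\mu),\qquad \norm{f-g}_\mu^2\le\frac{4B^2K}{n}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:pfapprox}.
\end{proof}

For monotone $f$, the splitting rule is as follows. Walk from the lowest corner of the cell to the highest, raising one coordinate at a time. Halve the cell, on the scale of marginal quantiles, in the direction in which $f$ rose the most. Under this rule, the cuts of a chain made in one direction by cells of one shape use up disjoint parts of the range of $f$.

\subsection{Results on Concentration Rates}

Call $\varphi:[0,1]^q\to[0,1]^s$ a \emph{signed projection} if it keeps $s\ge1$ of the coordinates and replaces $x_j$ by $1-x_j$ for some of them. Write $\varphi\mu$ for the image of $\mu$. The map $\varphi$ encodes the relevant variables and the directions of their effects.

\begin{theorem}\label{thm:upper}
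Let $f_0=f_*\circ\varphi$, where $\varphi$ is a signed projection and $f_*$ belongs to the class $\mV_\nu$ on $[0,1]^s$. Then, for every $\mu$,
\[
r_n(f_0,\mu)\lesssim\varepsilon_n^2:=\frac{s^4L^{s+2}\lambda^2}{\nu}\cdot\frac{W_{n,\nu}(\varphi\mu)}{n},
\]
and hence \eqref{eq:conc} holds. In particular, this applies with $\nu=1$ whenever $|f_0|\le B$ and $f_0$ is a function of $s$ variables, each with a non-decreasing or a non-increasing effect.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:approx}(ii) in dimension $s$ to $f_*$ and $\varphi\mu$. The function $g\circ\varphi$ is a step function on a tree with $K$ leaves and depth at most $sL\lesssim s\lambda$. Theorem \ref{thm:oracle} gives $r_n(f_0,\mu)\lesssim s\lambda^2K/n$.
\end{proof}

\subsection{Results on Minimax Optimality}

\begin{theorem}\label{thm:lower}
Let $\mC=\mV_\nu$ with $0<\nu\le1$, or let $\mC=\mM$ and $\nu=1$. For every $\mu$,
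\[
R_n(\mC,\mu)\gtrsim\frac{1}{q^6L^{2q+2}}\cdot\frac{W_{n,\nu}(\mu)}{n}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pflower}.
\end{proof}

Since $\lambda\lesssim qL$, the last two theorems give the precise form of \eqref{eq:headline}.

\begin{corollary}\label{cor:opt}
For $\mC$ and $\nu$ as in Theorem \ref{thm:lower}, every $n\ge2$, every $q$ and every $\mu$,
\[
\sup_{f_0\in\mC}r_n(f_0,\mu)\lesssim\nu^{-1}q^{12}L^{3q+6}\,R_n(\mC,\mu).
\]
\end{corollary}

\paragraph{Remark:} The bounds are non-asymptotic, so $\mu$ and $q$ may change with $n$. For fixed $\nu$, the factor in Corollary \ref{cor:opt} is $n^{o(1)}$ whenever $q=o(\log n/\log\log n)$. This includes the range $q\lesssim\sqrt{\log n}$ of \citet{saha23}. In Theorem \ref{thm:upper}, irrelevant covariates enter only through $\log q$.

\section{Implications}\label{sec:impl}

We now evaluate the rate in some examples. In this section the dimensions and the indices $\nu$ are fixed, and constants may depend on them and on the stated density bounds.

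\paragraph{Covariates Driven by Latent Factors:}
Suppose $X=G(V)$, where $V$ has a bounded density on $[0,1]^d$ and every coordinate of $G$ is monotone. The map $G$ is unknown and need not be continuous. Then
\begin{equation}\label{eq:latent}
W_{n,\nu}(\mu)/n\lesssim\big(n^{-1/d}+n^{-2\nu/(2\nu+d)}\big)\log n.
\end{equation}
Since $G$ maps chains to chains, it suffices to bound $d_k$ for a sample of $m$ copies of $V$. Divide $[0,1]^d$ into $r^d$ cubes, with $r=\lceil m^{1/d}\rceil$. The cubes fall into at most $dr^{d-1}$ diagonals, and points in different cubes of one diagonal are comparable. A set with no chain of more than $k$ points therefore meets at most $kdr^{d-1}$ cubes. The largest number of sample points in a cube has expectation $O(\log n)$, so
\[
\E d_k\lesssim m\wedge\big(km^{1-1/d}\log n\big).
\]
Put $m=m_k\le n/k^{2\nu}$. Use the first term for $k\ge n^{1/(2\nu+d)}$ and the second for smaller $k$. The resulting bound on the second term is a power of $k$, so it is largest at an end of the range. This gives \eqref{eq:latent}.

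For monotone $f_0$ the posterior thus concentrates, up to logarithms, at rate $n^{-1/3}$ with one factor and $n^{-1/(2d)}$ with $d\ge2$ factors. These exponents do not involve $q$.

\paragraph{Regular Designs:}
Taking $G$ to be the identity gives the rate $n^{-1/(2q)}$ of \citet{hwcs19}, up to logarithms, for monotone functions with $q\ge2$. No lower bound on the density is needed. For $q\le2$ the exponent in \eqref{eq:latent} agrees with the one stated by \citet{saha23}.

\paragraph{Growth Curves:}
Suppose $\mu$ is supported on $w$ chains, as when $w$ subjects are observed repeatedly and all covariates increase with time. The curves may be interlaced in any way. Then $d_k\le(kw)\wedge m_k$, so
\[
W_{n,\nu}(\mu)/n\le(w/n)^{2\nu/(2\nu+1)}.
\]
For monotone $f_0$, G-BART attains $(w/n)^{1/3}$ up to logarithms. This is the rate of $w$ separate univariate isotonic regressions, although G-BART is not told which observations share a curve.

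\paragraph{Negatively Dependent Covariates:}
If $\mu$ is uniform on the antidiagonal of the square, then $W_{n,\nu}(\mu)=n$, and Theorem \ref{thm:lower} excludes any polynomial rate. On the diagonal, $W_{n,1}(\mu)\le n^{1/3}$. The two supports are isometric, so no metric notion of intrinsic dimension determines the rate.

\paragraph{Effects that Change Direction:}
Suppose a tree of depth $O(L)$ has cells $\Omega_1,\dots,\Omega_J$ of positive mass. On $\Omega_j$, let $f_0$ have the form in Theorem \ref{thm:upper}, with its own $\varphi_j$ and $\nu_j$. Let $\mu_j$ be the conditional distribution on $\Omega_j$ and put $n_j=2\vee\lceil n\mu(\Omega_j)\rceil$. Apply Theorem \ref{thm:approx}(ii) with $n_j$ and $\varphi_j\mu_j$, and attach the resulting tree to $\Omega_j$. Theorem \ref{thm:oracle} then bounds the posterior risk by $n^{-1}\sum_jW_{n_j,\nu_j}(\varphi_j\mu_j)$, up to logarithms.

\paragraph{Count Regression:}
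The conditions of \citet{saha23} admit the softplus link for Poisson responses but exclude the log link, although the simulations there show similar performance. Both links satisfy Assumption 1. The choice between them affects only the constants in our bounds.

\section{Discussion}\label{sec:disc}

Under every covariate distribution, knowing that the regression function is monotone improves on the worst-case risk of G-BART by at most a power of $\log n$. A single tree already has this property.

The power of the logarithm grows linearly with the number of relevant variables, and we do not know whether this is necessary. We have assumed a fixed bound on $f_0$ and a known dispersion. The results concern the exact posterior and say nothing about the mixing of samplers. Our upper bounds also hold for the plain average of Hellinger distances used by \citet{saha23}, which is at most $H_\mu$. We do not decide whether the faster rate $n^{-1/(2+q)}$ holds in that weaker loss for uniform covariates and $q\ge3$.

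\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}

\section{Preliminary Results with Proof}

\subsection{Corner trees}

Fix $\mu$ and $n$. On axis $j$, mark the quantiles $\inf\{a:\mu(x_j\le a)\ge i/n\}$ for $1\le i<n$. The marked points and the components of their complement partition $[0,1]$ into at most $2n-1$ \emph{elementary intervals}. Each is a single point or has marginal mass at most $1/n$.

Give $[0,1]$ level $0$. Recursively divide each non-elementary interval into a left and a right \emph{half}, whose numbers of elementary intervals differ by at most one, and give the halves the next level. All levels lie in $\{0,\dots,L-1\}$. Two intervals of the same level are equal or disjoint, and there are fewer than $4n\le2^L$ intervals on each axis.

A \emph{cell} is a product $\Omega=I_1\times\dots\times I_q$ of such intervals, and its \emph{shape} is the vector of their levels. There are at most $2^{qL}$ cells and at most $L^q$ shapes. With $a_j=\inf I_j$ and $b_j=\sup I_j$, define the corners
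\[
c_j(\Omega)=(b_1,\dots,b_j,a_{j+1},\dots,a_q),\qquad 0\le j\le q.
\]
For a monotone function $v:[0,1]^q\to[0,1]$, put
\[
\Delta_j(\Omega)=v(c_j(\Omega))-v(c_{j-1}(\Omega)),\qquad
\osc(\Omega)=\sum_{j=1}^q\Delta_j(\Omega)=v(c_q(\Omega))-v(c_0(\Omega)).
\]
The number $\osc(\Omega)\in[0,1]$ bounds the oscillation of $v$ on $\Omega$, and it does not decrease when the cell is enlarged. The \emph{direction} of $\Omega$ is the first $j$ that maximizes $\Delta_j(\Omega)$. For this $j$ we have $\osc(\Omega)\le q\Delta_j(\Omega)$.

Suppose that
\begin{equation}\label{eq:splittable}
\osc(\Omega)>0\quad\text{and}\quad\mu(\Omega)>1/n.
\end{equation}
Then the side of $\Omega$ in its direction is not a point and has marginal mass above $1/n$, so it can be halved. A \emph{corner tree} of $v$ is any tree with root $[0,1]^q$ in which every internal node satisfies \eqref{eq:splittable} and is halved in its direction. Its depth is at most $qL$.

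A \emph{twig} is an internal node whose children are both leaves. Twigs are pairwise disjoint. Every internal node lies on the path from the root to a twig, so a corner tree with $K$ leaves and $N$ twigs satisfies
\begin{equation}\label{eq:twigs}
K\le1+qLN.
\end{equation}
An internal node \emph{separates} a set if both of its children meet the set. Put
\[
A=2q^2L^q.
\]

\begin{lemma}\label{lem:cross}
For every corner tree and every chain $\Gamma\subset[0,1]^q$,
\[
\sum_{\Omega\text{ separates }\Gamma}\osc(\Omega)\le q^2L^q
\qquad\text{and}\qquad
\sum_{\text{twigs }\Omega\text{ meeting }\Gamma}\osc(\Omega)\le A.
\]
\end{lemma}

\begin{proof}
Fix a shape and a direction $j$. Let $\Omega=\prod I_i$ and $\Omega'=\prod I_i'$ be distinct nodes with this shape and direction, both separating $\Gamma$. Write $\Omega\preceq\Omega'$ if, for every $i$, the interval $I_i$ equals $I_i'$ or lies to its left. Because the shapes agree, this holds as soon as $x\le x'$ for some $x\in\Omega$ and $x'\in\Omega'$.

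We first show that $I_j\ne I_j'$. Suppose otherwise. Choose a point $x\in\Gamma$ in the left child of $\Omega$ and a point $x'\in\Gamma$ in the right child of $\Omega'$. Then $x_j<x_j'$. The points are comparable, so $x\le x'$ and $\Omega\preceq\Omega'$. By symmetry $\Omega'\preceq\Omega$. Hence $\Omega=\Omega'$, a contradiction.

We may therefore assume that $I_j$ lies to the left of $I_j'$. Points $x\in\Gamma\cap\Omega$ and $x'\in\Gamma\cap\Omega'$ again satisfy $x_j<x_j'$, so $\Omega\preceq\Omega'$. It follows that $b_i\le b_i'$ for $i<j$, that $b_j\le a_j'$, and that $a_i\le a_i'$ for $i>j$. In other words,
\[
c_j(\Omega)\le c_{j-1}(\Omega').
\]
So the intervals $[v(c_{j-1}(\Omega)),v(c_j(\Omega))]\subset[0,1]$ belonging to the separating nodes of this shape and direction have disjoint interiors. Their lengths $\Delta_j(\Omega)$ sum to at most $1$, and the numbers $\osc(\Omega)$ sum to at most $q$. Summing over shapes and directions gives the first bound.

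For the second bound, list the twigs that meet $\Gamma$ as $\Omega_1,\dots,\Omega_r$, from left to right in the tree. For $i<r$, the lowest common ancestor of $\Omega_i$ and $\Omega_{i+1}$ separates $\Gamma$ and contains $\Omega_i$. These ancestors are distinct, because $\Omega_i$ is the last listed twig in the left subtree of the $i$th one. Therefore $\sum_i\osc(\Omega_i)\le q^2L^q+1\le A$.
\end{proof}

\subsection{Likelihood and counting bounds}

\begin{lemma}\label{lem:lik}
There is a constant $\gamma>0$ such that, for all $|z_0|\le B$:
\begin{itemize}
\item[(a)] $H^2(P_z,P_{z_0})\asymp1\wedge(z-z_0)^2$ for all $z\in\R$;
\item[(b)] $\mathrm{KL}(P_{z_0},P_z)\lesssim(z-z_0)^2$ and $\log\E_{z_0}(p_{z_0}/p_z)^\gamma\lesssim(z-z_0)^2$ for $|z|\le B+1$.
\end{itemize}
\end{lemma}

\begin{proof}
With $\theta=\eta(z)$ and $\theta_0=\eta(z_0)$, direct integration gives
\begin{align*}
\log\{1-H^2(P_z,P_{z_0})/2\}&=\Lambda\big(\tfrac{\theta+\theta_0}{2}\big)-\tfrac12\Lambda(\theta)-\tfrac12\Lambda(\theta_0),\\
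\mathrm{KL}(P_{z_0},P_z)&=\Lambda(\theta)-\Lambda(\theta_0)-(\theta-\theta_0)\Lambda'(\theta_0),\\
\log\E_{z_0}(p_{z_0}/p_z)^\gamma&=\Lambda\big(\theta_0-\gamma(\theta-\theta_0)\big)-\Lambda(\theta_0)+\gamma\{\Lambda(\theta)-\Lambda(\theta_0)\}.
\end{align*}
On a compact neighbourhood of $\eta([-B-1,B+1])$ we have $\Lambda''\asymp1$. For $|z|\le B+1$ we have $|\theta-\theta_0|\asymp|z-z_0|$, and for small $\gamma$ all arguments of $\Lambda$ lie in this neighbourhood. Taylor's theorem proves the claims for $|z|\le B+1$. By convexity of $\Lambda$, the first right-hand side decreases as $\theta$ moves away from $\theta_0$. Since $\eta$ is strictly increasing or strictly decreasing, (a) extends to all $z$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $m$ points $x^1,\dots,x^m$ and a list of $M$ inequalities of the form $\pm f(x^i)\ge r+a$, each with its own sign, index $i$ and constant $a$. Let $r$ range over $\R$, and let $f$ range over the sums of $T$ trees with at most $J$ leaves in total. Then the set of satisfied inequalities takes at most
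\[
\{q(m+1)+1\}^{2J}(M+1)^{J+1}
\]
different values.
\end{lemma}

\begin{proof}
List the at most $2J$ nodes of the forest in preorder. Each is a leaf or carries one of at most $q(m+1)$ threshold rules that can be distinguished on the points. So the first factor bounds the number of allocations of points to leaves. Given the allocation, the inequalities are affine in the at most $J+1$ parameters $(\beta,r)$. The sets of satisfied inequalities then form a class of VC dimension at most $J+1$, and Sauer's lemma gives the second factor.
\end{proof}

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:approx}}\label{sec:pfapprox}

\paragraph{Part (i).}
Let $\mu$ be uniform on $S$. Extend the labelling to $[0,1]^q$ by setting $v(x)=1$ exactly when $x$ dominates a point labelled $1$. Grow the corner tree of $v$, splitting a cell whenever $\osc(\Omega)=1$ and it contains at least two points of $S$. On every leaf the labelling is constant.

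A chain separated by $r$ nodes meets $r+1$ leaves. By Lemma \ref{lem:cross}, every chain meets at most $A$ leaves. Since $S$ is a union of $w$ chains, at most $Aw$ leaves meet $S$. Delete the splits that have no point of $S$ on one side. This leaves a tree with at most $Aw$ leaves.

Conversely, all $2^w$ labellings of a largest antichain extend to monotone labellings of $S$. By Lemma \ref{lem:count} with $T=1$, trees with at most $K$ leaves produce at most $e^{CK\lambda}$ labellings. Hence some labelling needs $K\ge cw/\lambda$.

\paragraph{Part (ii).}
Define
\[
v(x)=(2B)^{-1/\nu}\sup\Big\{\sum_{i=1}^r|f(x^i)-f(x^{i-1})|^{1/\nu}:\ r\ge0,\ x^0\le\dots\le x^r=x\Big\}\in[0,1].
\]
If $x\le y$, appending $y$ to a sequence ending at $x$ shows that $v(x)\le v(y)$ and
\begin{equation}\label{eq:control}
|f(y)-f(x)|\le2B\{v(y)-v(x)\}^\nu.
\end{equation}
Only the values of $v$ at corners enter the construction, so its measurability is not needed. Grow the corner tree of $v$, splitting a cell if and only if
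\begin{equation}\label{eq:heavy}
n\,\mu(\Omega)\osc(\Omega)^{2\nu}>1.
\end{equation}
This condition implies \eqref{eq:splittable}. On each leaf $\Omega$ let $g=f(c_0(\Omega))$. By \eqref{eq:control},
\[
\norm{f-g}_\mu^2\le4B^2\sum_{\text{leaves }\Omega}\mu(\Omega)\osc(\Omega)^{2\nu}\le4B^2K/n.
\]

It remains to count the twigs. For $k=1,2,4,\dots$, let group $k$ consist of the twigs with $1/(2k)<\osc(\Omega)\le1/k$, and let $N_k$ be its size. By \eqref{eq:heavy}, these twigs have $\mu(\Omega)>k^{2\nu}/n$. A non-empty group thus has $k^{2\nu}<n$, and there are at most $1+(\log_2n)/(2\nu)\le L/\nu$ such groups.

Fix a non-empty group $k$ and draw $m_k\ge n/(2k^{2\nu})$ points from $\mu$. Each twig in the group receives a point with probability at least $1-e^{-1/2}>1/3$. Keep one point from each twig that receives one. By Lemma \ref{lem:cross}, a chain meets at most $2Ak$ twigs of the group, so the retained points can be partitioned into $2Ak$ antichains. The $k$ largest contain at least a fraction $1/(2A)$ of these points, and their union has no chain of more than $k$ points. Taking expectations gives
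\[
W_{n,\nu}(\mu)\ge N_k/(6A).
\]
By \eqref{eq:twigs} and $W_{n,\nu}(\mu)\ge1$,
\[
K\le1+qL\cdot\frac L\nu\cdot6A\,W_{n,\nu}(\mu)\le\frac{13\,q^3L^{q+2}}{\nu}\,W_{n,\nu}(\mu).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:pforacle}

Until the last step we condition on the covariates. Put
\[
Q=\sum_{i=1}^n(g-f_0)^2(X_i)+K(D+\lambda),\qquad
\ell_n(f)=\sum_{i=1}^n1\wedge(f-f_0)^2(X_i).
\]
Note that $Q\ge\lambda\ge1$ and $e^{-Q}\le1/n$. Let $\mathcal L(f)=\prod_ip_{f(X_i)}(Y_i)/p_{f_0(X_i)}(Y_i)$.

\paragraph{Prior concentration.}
Traverse the tree of $g$ from the root. If one side of a split has no observations, remove the split and that side. Otherwise move the threshold to the largest observed value on the left. The result is a valid tree with at most $K$ leaves and depth at most $D$, which groups the observations as before.

Let $\mathcal N$ be the following prior event. The first tree is the one just constructed, with heights within $1/(nT)$ of the corresponding values of $g$. The other trees are single leaves, with heights within $1/(nT)$ of zero. By (P1) and Assumption 2, $\Pi(\mathcal N)\ge e^{-CQ}$. On $\mathcal N$ we have $|f-g|\le1/n$ at every observation. Jensen's inequality and Lemma \ref{lem:lik}(b) give
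\[
\E_{f_0}\Big(\int\mathcal L(f)\,d\Pi(f\mid\mathcal N)\Big)^{-\gamma}
\le\sup_{f\in\mathcal N}\E_{f_0}\mathcal L(f)^{-\gamma}\le e^{CQ}.
\]
By Markov's inequality there is a constant $C_1$ such that, with probability at least $1-e^{-Q}$,
\begin{equation}\label{eq:evidence}
\int\mathcal L(f)\,d\Pi(f)\ge e^{-C_1Q}.
\end{equation}

\paragraph{Prior decay.}
Let $\mathcal F_J$ be the set of forests with at most $J$ leaves in total. By (P2), $\Pi(\mathcal F_J^c)\le TCe^{-cJ/T}$. Take $J=\lceil C_2Q\rceil$, with $C_2$ so large that $\Pi(\mathcal F_J^c)\le e^{-(C_1+1)Q}$.

\paragraph{Tests.}
For a forest $f$, let $e_i=(f-f_0)(X_i)$ and define $u=u(f)\in\R^n$ by
\[
u_i=\operatorname{sign}(e_i)\,\big(1\wedge n^{-1}\lfloor n|e_i|\rfloor\big).
\]
Then $u_i$ lies between $0$ and $e_i$, and $\sum_iu_i^2\ge\ell_n(f)-2$. The vector $u$ is determined by the $2n^2$ inequalities $\pm e_i\ge l/n$, for $1\le i,l\le n$. By Lemma \ref{lem:count}, it takes at most $e^{CJ\lambda}$ values on $\mathcal F_J$.

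Write $z_i=f_0(X_i)$, and put
\[
\mathcal L_u=\prod_i\frac{p_{z_i+u_i}(Y_i)}{p_{z_i}(Y_i)},\qquad\phi_u=\I(\mathcal L_u\ge1).
\]
By Lemma \ref{lem:lik}(a),
\[
\E_{f_0}\phi_u\le\E_{f_0}\mathcal L_u^{1/2}=\prod_i\big\{1-\tfrac12H^2(P_{z_i+u_i},P_{z_i})\big\}\le e^{-c\sum_iu_i^2}.
\]
Now let $u(f)=u$. The law of $U(Y)$ is stochastically increasing in the natural parameter. The $i$th factor of $\mathcal L_u^{-1/2}$ decreases in $U(Y_i)$ if $\eta(z_i+u_i)>\eta(z_i)$, increases if $\eta(z_i+u_i)<\eta(z_i)$, and equals one if $u_i=0$. Moreover, $\eta(z_i+u_i)$ lies between $\eta(z_i)$ and $\eta(f(X_i))$. The mean of this factor under $P_{f(X_i)}$ is therefore at most its mean under $P_{z_i+u_i}$, which is $1-\frac12H^2(P_{z_i+u_i},P_{z_i})$. Hence
\[
\E_f(1-\phi_u)\le\E_f\mathcal L_u^{-1/2}\le e^{-c\sum_iu_i^2}.
\]

Let $\mathcal A=\{f\in\mathcal F_J:\ell_n(f)>C_3\lambda Q\}$, and let $\phi$ be the maximum of $\phi_{u(f)}$ over $f\in\mathcal A$, with $\phi=0$ if $\mathcal A$ is empty. For a large constant $C_3$,
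\[
\E_{f_0}\phi\le e^{-Q},\qquad\sup_{f\in\mathcal A}\E_f(1-\phi)\le e^{-(C_1+1)Q}.
\]
Together with \eqref{eq:evidence} and Fubini's theorem, this gives
\begin{equation}\label{eq:post}
\E_{f_0}\Pi(\mathcal A\cup\mathcal F_J^c\mid\mD_n)
\le2e^{-Q}+e^{C_1Q}\Big\{\int_{\mathcal A}\E_f(1-\phi)\,d\Pi(f)+\Pi(\mathcal F_J^c)\Big\}\le\frac4n.
\end{equation}
For a fixed design, $H_\mu^2(f,f_0)\lesssim\ell_n(f)/n$ and $H_\mu^2\le2$, so the theorem follows.

\paragraph{Random design.}
Let $\mu_n$ be the empirical distribution of the covariates. We use the relative deviation inequality of Vapnik and Chervonenkis \citep[Theorem 5.1]{bbl05}. It implies that if a class of sets has at most $\mathsf S$ traces on any $2n$ points, then with probability at least $1-\delta$ every set $G$ in the class satisfies
\[
\mu(G)\le2\mu_n(G)+4n^{-1}\log(4\mathsf S/\delta).
\]
For each integer $J'\ge T$, apply this to the sets $\{|f-f_0|\ge r\}$, where $r>0$ and $f$ is any forest with at most $J'$ leaves and arbitrary thresholds. Lemma \ref{lem:count} gives $\mathsf S\le e^{CJ'\lambda}$. Take $\delta=2^{-J'}/n$ and integrate against $2r\,dr$ over $[0,1]$. With probability at least $1-1/n$, for all $J'$ and all such $f$,
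\[
\int1\wedge(f-f_0)^2\,d\mu\le\frac{2\ell_n(f)+CJ'\lambda}{n}.
\]
On this event we may take $J'=J$. Lemma \ref{lem:lik}(a) then gives $H_\mu^2(f,f_0)\lesssim\lambda Q/n$ for every $f\in\mathcal F_J\setminus\mathcal A$. By \eqref{eq:post}, $r_n(f_0,\mu)\lesssim\lambda\,\E Q/n$. Finally, $\E Q=n\norm{g-f_0}_\mu^2+K(D+\lambda)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

Write $W=W_{n,\nu}(\mu)$. If $\bar f$ is the truncation of $\hat f$ to $[-B,B]$, Lemma \ref{lem:lik}(a) gives $H_\mu^2(\hat f,f_0)\gtrsim\norm{\bar f-f_0}_\mu^2$. It therefore suffices to bound the minimax risk in squared $L_2(\mu)$ loss. For both types of design, Lemma \ref{lem:lik}(b) bounds the divergence between the laws of the data under $f,f'\in\mC$ by $Cn\norm{f-f'}_\mu^2$.

Two constant functions at distance $c/\sqrt n$ give $R_n(\mC,\mu)\gtrsim1/n$ by Le Cam's two-point bound. This proves the theorem when $W\le C_0q^3L^3$, for any constant $C_0$. From now on assume that
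\begin{equation}\label{eq:large}
W>C_0q^3L^3,
\end{equation}
with $C_0$ large. Since $n\ge W$, the number $L$ is then also large.

\paragraph{Step 1: Many disjoint cells, few of them on any chain.}
Let $k$ attain the maximum in \eqref{eq:W}. Put $m=m_k$ and $t=(q+1)L$, and draw $m$ points from $\mu$. A given cell of mass at most $1/m$ receives $t$ or more of them with probability at most $\binom mtm^{-t}\le2^{1-t}$. The probability that this happens for some such cell is at most $2^{qL+1-t}\le1/(2n)$.

Since $d_k\le n$, there is a sample for which it does not happen and $d_k\ge W-1/2\ge W/2$. We obtain a finite set $F$ with three properties:
\begin{itemize}
\item $|F|\ge W/2$;
\item $F$ has no chain of more than $k$ points;
\item every cell containing at least $t$ points of $F$ has mass greater than $1/m\ge k^{2\nu}/n$.
\end{itemize}

For $x\in F$, let $\rho(x)\in\{1,\dots,k\}$ be the size of the longest chain in $F$ with largest point $x$. For $\sigma\in\{0,1\}^F$ put
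\[
v_\sigma(x)=\frac{2\rho(x)-1+\sigma_x}{2k},\qquad x\in F.
\]
This is monotone on $F$. Extend it by $v_\sigma(y)=\max\{v_\sigma(x):x\in F,\ x\le y\}$, with $\max\emptyset=0$. The extension is monotone, and its values are multiples of $1/(2k)$ in $[0,1]$. Grow its corner tree, splitting a cell if and only if $\osc(\Omega)>0$ and the cell contains at least $t$ points of $F$. The third property of $F$ ensures \eqref{eq:splittable}.

Let $K$ be the largest number of leaves among these $2^{|F|}$ trees. Each leaf either contains fewer than $t$ points of $F$ or has $\osc(\Omega)=0$. In the second case $\sigma$ is constant on the points of $F$ in the leaf, because the parity of $2kv_\sigma(x)$ determines $\sigma_x$. Thus $\sigma$ is determined by its tree together with $t$ bits for each leaf. The tree is determined by a preorder list of at most $2K$ symbols, each a direction or the symbol ``leaf''. Consequently
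\[
2^{|F|}\le(q+1)^{2K}2^{tK}\le2^{2tK},\qquad\text{so}\qquad K\ge\frac{W}{4t}.
\]

Let $\Omega_1,\dots,\Omega_N$ be the twigs of a tree with $K$ leaves. Each has $\osc(\Omega_i)\ge1/(2k)$. By \eqref{eq:twigs}, \eqref{eq:large} and Lemma \ref{lem:cross}, these disjoint cells satisfy
\begin{equation}\label{eq:cells}
N\gtrsim\frac{W}{q^2L^2},\qquad\mu(\Omega_i)>\frac{k^{2\nu}}n,\qquad
\text{every chain meets at most $2Ak$ of them.}
\end{equation}

\paragraph{Step 2: A hypercube of differences.}
Put $\tau=1/(4A)$ and $h_i=\tau\{n\mu(\Omega_i)\}^{-1/2}\le\tau k^{-\nu}$. For $\omega\in\{0,1\}^N$, define
\[
\psi_\omega=\sum_{i=1}^N\omega_ih_i\,\I_{\Omega_i}.
\]
We claim that $\psi_\omega$ is a difference of two members of $\mC$. We use the fact that if $x\le y\le z$ and a cell contains $x$ and $z$, then it contains $y$.

Suppose $\mC=\mV_\nu$. An increasing sequence enters and leaves each cell at most once. By \eqref{eq:cells}, $\psi_\omega$ has at most $4Ak$ non-zero increments along it, each of size at most $\tau k^{-\nu}$. The left side of \eqref{eq:var} is thus at most $(4A)^\nu\tau\le1$. So both $\psi_\omega$ and $0$ belong to $\mC$.

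Suppose $\mC=\mM$, so that $\nu=1$. Define
\[
\Psi_\omega(x)=\max\Big\{\sum_{i:\,\Omega_i\cap\Gamma\ne\emptyset}\omega_ih_i:\ \Gamma\text{ is a chain in }\{y:y\le x\}\Big\}.
\]
This function is monotone, and $0\le\psi_\omega\le\Psi_\omega\le2A\tau=1/2$. It is Borel, since its upper level sets are finite unions of projections of sets defined by finitely many linear inequalities.

To see that $\Psi_\omega-\psi_\omega$ is also monotone, let $x\le y$. If $y$ lies in none of the cells, or in the same cell as $x$, then $\psi_\omega(y)\le\psi_\omega(x)$ and the claim is immediate. Otherwise $y\in\Omega_i$ and $x\notin\Omega_i$ for some $i$. No point below $x$ then lies in $\Omega_i$. Adding $y$ to an optimal chain for $x$ gives $\Psi_\omega(y)\ge\Psi_\omega(x)+\psi_\omega(y)$, as required. Hence $\psi_\omega=\Psi_\omega-(\Psi_\omega-\psi_\omega)$ is a difference of members of $\mM$.

\paragraph{Step 3: Entropy and Fano's inequality.}
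We have $\norm{\psi_\omega-\psi_{\omega'}}_\mu^2=\tau^2n^{-1}\sum_i|\omega_i-\omega_i'|$. By \eqref{eq:large} and \eqref{eq:cells}, $N\ge8$. The Varshamov--Gilbert bound \citep[Lemma 2.9]{tsy09} provides at least $2^{N/8}$ vectors $\omega$ with pairwise Hamming distances at least $N/8$. The corresponding functions are more than $4\delta$ apart, where
\[
\delta=\frac{\tau}{12}\sqrt{\frac Nn}.
\]
If $P$ balls of radius $\delta$ cover $\mC$, then $P^2$ balls of radius $2\delta$ cover $\mC-\mC$. Each contains at most one of these functions, so $P\ge2^{N/16}$.

Let $M(r)$ be the supremum of the sizes of subsets of $\mC$ that lie in a ball of radius $r$ centred in $\mC$ and have pairwise distances above $r/2$. Since $\mC$ is convex, shrinking towards the centre shows that $M(r)$ is non-increasing in $r$. A maximal separated set is a cover. Starting from one ball of radius $2B$ and halving the radius repeatedly, we therefore cover $\mC$ by at most $M(\delta)^{J_0}$ balls of radius $\delta$, where $J_0=\lceil\log_2(2B/\delta)\rceil\lesssim qL$. Hence $\log M(\delta)\gtrsim N/(qL)$.

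We can thus choose $f_1,\dots,f_M\in\mC$ with
\[
\delta/2<\norm{f_i-f_j}_\mu\le2\delta\quad(i\ne j),\qquad\log M\gtrsim\frac{N}{qL}\gtrsim C_0.
\]
The largest divergence $\zeta$ between the corresponding laws of the data satisfies
\[
\zeta\lesssim n\delta^2\lesssim N/A^2\lesssim(\log M)/L.
\]
By Fano's inequality, any rule for identifying the index has maximal error probability at least $1-(\zeta+\log2)/\log M$. This is at least $1/2$ when $C_0$ is large. Every estimator is therefore at distance at least $\delta/4$ from $f_i$ with probability at least $1/2$ under $f_i$, for some $i$. By \eqref{eq:cells},
\[
R_n(\mC,\mu)\gtrsim\delta^2\asymp\frac{N}{nA^2}\gtrsim\frac{W}{q^6L^{2q+2}\,n}.
\]
This completes the proof. \qed

\end{document}
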